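\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathcal{F}}
\newcommand{\model}{\mathcal{F}_{k,d}^{n,p}}

\begin{document}

\title{A Short Proof of Gao's Theorem on Random Instances of Weighted $d$-CNF Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
WEIGHTED $d$-SAT asks for a satisfying assignment of a $d$-CNF formula in which exactly $k$ variables are true. In Gao's random model, every $d$-set of variables independently carries, with probability $p=c\log n/n^{d-1}$, a random clause having at least one negated literal. Gao proved that, for constants $k$, $d$ and $c>0$, these instances are solved with high probability by an $O(k^2n+n^{O(1)})$-time algorithm.

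We give a short, self-contained proof of this theorem. The algorithm treats the weights $1,\dots,k$ in turn, and searches only near the solutions it has already found and one further variable. Its correctness follows from a single exchange, and its probabilistic analysis is a single union bound.
\end{abstract}

\section{Introduction}

Weighted $d$-CNF satisfiability (WEIGHTED $d$-SAT) is a basic problem of parameterized complexity. Exhaustive search finds a satisfying assignment of weight $k$, if there is one, in $n^{k+O(1)}$ time. The problem is W[1]-complete for every $d\ge2$ \cite{downey}, so in the worst case the exponent is not expected to be independent of $k$.

Random instances behave differently. Gao studied the satisfiability threshold of a random model $\model$, defined in Section 2, and then showed that its instances are typically fixed-parameter tractable \cite{gao-aaai,gao}; see also the later article \cite{gao-aij}. The algorithm of \cite{gao} sets certain ``frozen'' variables to FALSE, simplifies the formula, solves its connected components, and combines the answers by dynamic programming. Most of the work lies in proving that the components are small. This takes a tail bound for freezing, a decoupling argument, and a count of the ways in which clauses can cover a tree.

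We prove the main theorem of \cite{gao} without any of these steps.

\begin{theorem}\label{th-main}
Fix $d\ge2$. There is a deterministic algorithm with the following properties.
\begin{enumerate}
\item Given $1\le k\le n$ and a $d$-CNF formula on $n$ variables with a negated literal in every clause, it returns a satisfying assignment of weight $k$, a correct report that there is none, or FAILURE. Its running time is $n^{O(1)}$, and hence $O(k^2n+n^{O(1)})$, with constants that depend only on $d$.
\item For all constants $k\ge1$ and $c>0$, and $p=c\log n/n^{d-1}$, it returns FAILURE on $(\model,k)$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

Randomness is used only to show that every variable occurs in few clauses. That low degree makes such problems tractable is well known. Marx \cite{marx} proved that weighted satisfiability is fixed-parameter tractable for bounded-occurrence formulas. The random separation method of Cai, Chan and Chan \cite{cai} solves many fixed-cardinality problems on bounded-degree graphs. Grohe's theorem on first-order model checking for structures of low degree \cite{grohe} (see \cite[Theorem 2.4]{durand}) gives another, much heavier, route to the decision version of Theorem \ref{th-main}.

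We use none of these results, but we borrow the standard idea of splitting a solution into connected components \cite{marx,cai}. Exchanging a piece of a solution for a stored one is also a known device: Bulatov and Marx \cite{bulatov}, for example, store enough pieces of each type that one of them must avoid the rest of the solution. The simplification here is to keep one component and exchange \emph{all the rest} at once. One stored solution of each weight is then enough.

Section 2 describes the model and the notation. Section 3 presents the algorithm and proves its correctness and its time bound. Section 4 bounds the probability of failure, and Section 5 comments on the scope of the argument.

\section{Preliminaries and the Random Model}

\subsection{Weighted Satisfiability and its Random Model}

Let $\F$ be a $d$-CNF formula over a set $X$ of $n$ variables. We identify an assignment with the set $S\subseteq X$ of variables that it makes TRUE. Its \textbf{weight} is $|S|$, and it is a \textbf{solution} if it satisfies $\F$. Throughout, every clause of $\F$ has a negated literal, so the empty set is a solution. Logarithms are natural; another base would only change $c$.

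\begin{definition}[\cite{gao}]
Let $k$ and $d$ be constants and let $p=p(n)$. To generate the formula $\model$, select each $d$-subset of $X$ independently with probability $p$. On each selected subset place one clause, drawn uniformly from the $2^d-1$ clauses on these $d$ variables that have a negated literal.
\end{definition}

\subsection{Residual Graphs and Balls}

The \textbf{residual graph} $G$ of $\F$ has vertex set $X$, and two variables are adjacent when they share a clause. Let $\Delta$ be one plus the maximum degree of $G$. The \textbf{ball} $B(A)$ around $A\subseteq X$ is the set of variables at distance at most $k$ from some member of $A$. Adding all neighbors to a set multiplies its size by at most $\Delta$, so
\begin{equation}\label{eq-ball}
|B(A)|\le |A|\,\Delta^k .
\end{equation}

\begin{lemma}\label{lem-split}
Let $A,A'\subseteq X$ be disjoint, with no edge of $G$ between them. Then $A\cup A'$ is a solution if and only if both $A$ and $A'$ are solutions.
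\end{lemma}

\begin{proof}
Any given clause has no variable in one of the two sets, say $A'$. Then $A'$ satisfies it through its negated literal, while $A$ and $A\cup A'$ give it the same value. So $A\cup A'$ satisfies the clause if and only if both $A$ and $A'$ do.
\end{proof}

\section{A Fixed-Parameter Algorithm for $\model$}

\subsection{General Idea}

Once solutions of the smaller weights are known, it is enough to search near them and near one more variable.

\begin{lemma}\label{lem-exchange}
Let $1\le j\le k$. Suppose that $T\subseteq X$ includes, as a subset, a solution of each weight $i<j$ for which a solution exists. If $\F$ has a solution of weight $j$, then it has one inside $B(T\cup\{x\})$ for some $x\in X$.
\end{lemma}

\begin{proof}
Let $S$ be a solution of weight $j$. If $S\subseteq B(T)$, any $x$ will do. Otherwise pick $x\in S\setminus B(T)$, and let $C$ be the vertex set of its connected component in the induced subgraph $G[S]$. By Lemma \ref{lem-split}, both $C$ and $S\setminus C$ are solutions. Since $|S\setminus C|<j$, there is a solution $R\subseteq T$ with $|R|=|S\setminus C|$.

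All of $C$ is within distance $k-1$ of $x$, whereas every variable of $T$ is at distance at least $k+1$ from $x$. Hence $C$ and $R$ are disjoint and no edge joins them. By Lemma \ref{lem-split}, $C\cup R$ is a solution. It has weight $j$ and lies in $B(T\cup\{x\})$.
\end{proof}

\subsection{Details of the Algorithm BALL-SAT}

The algorithm applies Lemma \ref{lem-exchange} for $j=1,\dots,k$. Line 1 serves only to keep the running time polynomial on every input.

\begin{algorithm}[H]
\caption{BALL-SAT}
\begin{algorithmic}[1]
\REQUIRE A $d$-CNF formula $\F$ with a negated literal in every clause, and $1\le k\le n$
\ENSURE A solution of weight $k$, UNSAT, or FAILURE
\STATE If $(k^2\Delta^k)^k>n$, return FAILURE.
\STATE Set $T=\emptyset$.
\FOR{$j=1,\dots,k$}
\STATE For every $x\in X$, test every $j$-element subset of $B(T\cup\{x\})$ against $\F$.
\STATE If any solutions were found, choose just one, call it $S_j$, and add its variables to $T$.
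\ENDFOR
\STATE Return $S_k$ if it was found, and UNSAT otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and Time Complexity of BALL-SAT}

\begin{proposition}\label{prop-algo}
Every answer of BALL-SAT other than FAILURE is correct. The algorithm runs in $n^{O(1)}$ time, with constants that depend only on $d$.
\end{proposition}

\begin{proof}
The hypothesis of Lemma \ref{lem-exchange} on $T$ holds for $j=1$, since $\emptyset$ is a solution. If it holds at the start of round $j$, then that round finds a solution of weight $j$ whenever one exists, so it holds for the next round as well. By induction, $S_k$ is found exactly when $\F$ has a solution of weight $k$.

In Line 4 we always have $|T\cup\{x\}|\le k(k-1)/2+1\le k^2$. By (\ref{eq-ball}), each ball has at most $k^2\Delta^k$ variables, and hence at most $(k^2\Delta^k)^k\le n$ subsets of size $j$. There are $kn$ balls, so at most $kn^2\le n^3$ assignments are tested, each against at most $(2n)^d$ clauses. Building $G$, finding the balls and evaluating Line 1 also take polynomial time, as $k,\Delta\le n$.
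\end{proof}

\section{Algorithm BALL-SAT Succeeds With High Probability}

It remains to show that a random formula passes the test in Line 1.

\begin{proposition}\label{prop-degree}
Let $p=c\log n/n^{d-1}$ with $c>0$ constant, and let $t=\lceil\log^2 n\rceil$. With probability $1-o(1)$, every variable occurs in fewer than $t$ clauses of $\model$.
\end{proposition}

\begin{proof}
A variable belongs to $m=\binom{n-1}{d-1}$ of the $d$-subsets of $X$, and $mp\le c\log n$. By the union bound, the probability that some variable lies in $t$ or more selected subsets is at most
\[
n\binom{m}{t}p^t\le n\left(\frac{emp}{t}\right)^{t}\le n\left(\frac{ec}{\log n}\right)^{t}.
\]
For large $n$ this is at most $ne^{-t}\le n^{1-\log n}=o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th-main}}]
Part 1 is Proposition \ref{prop-algo}. For Part 2, Proposition \ref{prop-degree} gives $\Delta\le dt$ with probability $1-o(1)$. Since $k$ and $d$ are constants, we then have
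\[
(k^2\Delta^k)^k=O\big((\log n)^{2k^2}\big),
\]
which is at most $n$ for all large $n$. So BALL-SAT does not return FAILURE.
\end{proof}

\section{Discussions}

The proof never uses the distribution of the signs. Theorem \ref{th-main} therefore remains true if an adversary, after seeing the selected $d$-subsets, chooses the clause on each of them, provided that every clause has a negated literal. In particular, at the density $p=c\log n/n^{d-1}$ it holds for the model $\model(d')$ of \cite{gao}, whose clauses have at least $d'\ge1$ negated literals.

The argument does need low degree and small weight, and no attempt has been made to reduce how large $n$ must be in terms of $k$. It does not address the two extensions in the appendices of \cite{gao}, which lie outside the main theorem: the higher density $p=c\log n/n^{d-d'}$ for $d'>1$, and solutions of weight $k\log n$.

\end{document}
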